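# Time Drift of the Nadaraya–Watson Estimator for Locally Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally stationary functional time series (LSFTS) are sequences of curves whose law changes slowly. Their conditional distributions are estimated by a Nadaraya–Watson (NW) procedure with a bandwidth $b$ in time and a bandwidth $h$ on the curves. This work asks which time the estimator actually describes. We consider Gaussian covariates of changing variability, with log small ball probability of order $-h^{-\gamma}$. At the observed curve, and in any norm, the weights drift towards the less variable times by an amount of exact order $\min(b,b^2h^{-\gamma})$. In Hilbert spaces we find the constant and the resulting leading term of the Wasserstein error. For Brownian curves and $b=h$, all the weight goes to one end of the time window, and a Gaussian time kernel can make the estimator inconsistent. With no time kernel, it estimates the conditional law at the time when the variance is half its present value.

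## 1 Introduction

Many time series are recorded as curves, such as one intraday price path per trading day. Their theory was first built under stationarity (Bosq, 2000; Ferraty and Vieu, 2006). Over long periods, however, the law of the curves changes, and so does their variability. Local stationarity (Dahlhaus, 1997) accommodates such changes, and van Delft and Eichler (2018) carried it to functional data.

Regression for these series uses an NW estimator with one kernel in time and one in the covariate. Vogt (2012) studied it for vectors and Kurisu (2022) for curves. Tinio, Alaya and Bouzebda (2024, 2025) used the same weights to estimate the conditional distribution. For curves, they give the Wasserstein bound $T^{-1/2}(h\phi(h))^{-1}+h$. The symmetric time kernel is regarded as a source of second-order bias only. First-order bias is attributed to the one-sided kernel on the curves (Ferraty, Mas and Vieu, 2007; Birke and Greger, 2025).

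Both results for LSFTS assume that the law $\mu_v$ of the covariate at rescaled time $v$ satisfies
$$c\,\phi(h)\psi(x)\le \mu_v(B(x,h))\le C\,\phi(h)\psi(x)\quad\text{for all }v,x,h. \tag{1}$$
Kurisu illustrates (1) with curves of finite dimension. Tinio et al. (2025) also list fractional Brownian motion and the Ornstein–Uhlenbeck process as examples of $\phi$, and they use one bandwidth for both kernels. If the volatility of such a process changes, some times in the window will supply more neighbours than others. *Which time does the estimator then describe?*

For vectors with smooth positive densities, the answer is the intended time, up to $O(b^2)$. The coefficient of $b^2$ is a score, so it even has mean zero at the observed covariate. One might expect at least as much in infinite dimension, where a single curve reveals its own volatility. We show that its neighbours nevertheless come from other times.

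Related effects are known in Euclidean space. The best random codebook for a Gaussian source has smaller variance than the source (see Kontoyiannis and Zamir, 2006), and nearest neighbours in high dimension favour the less dispersed population (Hall, Marron and Neeman, 2005). Gaussian small balls with random centres were studied by Dereich (2003) and by Dereich and Lifshits (2005), who proved concentration and found the logarithmic order when the centre is drawn from the measure itself. Our question requires the rate of change of the log-probability as the covariance moves away from that of the centre. To our knowledge, this has not been determined for general norms.

**Contributions.** We find the sign and exact order of this rate of change in any separable Banach space (Theorem 1), and its constant in Hilbert spaces (Theorem 2). Condition (1) fails by an exponential factor, so these covariates lie outside the earlier theorems. We then determine the time described by the estimator (Theorem 3) and expand its Wasserstein error (Theorem 4). For Brownian curves in $L^2$, the order $h$ is attained, and the leading term comes entirely from the time kernel.

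**Layout.** Section 2 gives the background and Section 3 the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendices.

**Notation.** The positive constants $c,C$ may change from line to line. We write $\asymp$ for equality up to such constants, and $\sim$ when the ratio tends to one. "With high probability" (w.h.p.) means with probability tending to one. Dots denote derivatives in rescaled time, and $\preceq$ is the order of quadratic forms.

## 2 Background on LSFTS and Wasserstein distance

### 2.1 Locally stationary time series

Let $\mathscr H$ be a separable Banach space with closed balls $B(x,r)$. We observe
$$Y_{a,T}=m^\star(a/T,X_{a,T})+\varepsilon_{a,T},\qquad a=1,\dots,T,$$
where $X_{a,T}\in\mathscr H$. The errors are independent copies of a centred variable $\varepsilon$, and are independent of the covariates.

**Definition 1** (Kurisu, 2022). The array $\{X_{a,T}\}$ is locally stationary if, for each $v\in[0,1]$, there is a strictly stationary sequence $\{X_a(v)\}$ with
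$$\|X_{a,T}-X_a(v)\|\le\big(|a/T-v|+1/T\big)U_{a,T}(v),$$
where $\sup_{a,T,v}\mathbb E\,U_{a,T}(v)^\rho<\infty$ for some $\rho>0$.

Let $\mu_v$ be the law of $X_a(v)$. Throughout, we fix $u\in(0,1)$ and put
$$t=\lfloor uT\rfloor,\qquad X=X_{t,T},\qquad \xi=X_t(u).$$
Thus $X$ is the curve observed at the time of interest, $\xi$ has law $\mu_u$, and $\|X-\xi\|=O_{\mathbb P}(1/T)$.

### 2.2 Wasserstein distance

For laws on $\mathbb R$, the distance $W_1$ is the $L^1$ distance between their distribution functions. It dominates the difference of the means, with equality for translates. We write $\pi^\star(\cdot|v,x)$ for the law of $m^\star(v,x)+\varepsilon$.

### 2.3 Small ball probability

We use balls centred at the origin and at $\xi$:
$$\Phi(r)=-\log\mu_u(B(0,r)),\qquad V_v(r)=-\log\mu_v(B(\xi,r)).$$
Under (1), the differences $V_v(r)-V_w(r)$ would be bounded.

### 2.4 Mixing condition

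Consider $(X_{a,T})_{a\le j}$ and $(X_{a,T})_{a\ge j+k}$. The coefficient $\beta(k)$ is the supremum, over $j$ and $T$, of the total variation distance between their joint law and the product of their laws.

## 3 Nadaraya–Watson estimation and its effective time

**Definition 2.** Put $\tau_a=(a-t)/(Tb)$. The NW estimator at the observed curve is
$$\hat\pi_t=\sum_{a=1}^T\omega_a\delta_{Y_{a,T}},\qquad \omega_a=\frac{K_1(\tau_a)K_2(\|X_{a,T}-X\|/h)}{\sum_{j}K_1(\tau_j)K_2(\|X_{j,T}-X\|/h)}.$$
Its *effective time* and its error are
$$\bar u=\sum_a\omega_a\frac aT,\qquad \mathcal E_T=W_1\big(\hat\pi_t,\pi^\star(\cdot|t/T,X)\big).$$

For $b=h$, this is the estimator of Tinio et al. (2025).

### 3.1 Assumptions

**Assumption 1 (Covariates).** The covariates are locally stationary, with $\beta(k)\le Ck^{-\zeta}$ for some $\zeta>0$. Each $\mu_v$ is centred Gaussian. There is $L$ such that, for every $\ell\in\mathscr H^*$, the variance $Q_v(\ell)=\int\ell^2d\mu_v$ is $C^2$ in $v$ and $|\dot Q_v(\ell)|,|\ddot Q_v(\ell)|\le LQ_v(\ell)$.

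By integration,
$$e^{-L|v-w|}Q_w\le Q_v\le e^{L|v-w|}Q_w. \tag{2}$$

**Assumption 2 (Small ball probability).** For some $\gamma>0$, $\Phi(r)\asymp r^{-\gamma}$ as $r\to0$.

**Assumption 3 (Kernels).** $K_1$ is a bounded even density supported on $[-1,1]$. $K_2$ is Lipschitz and vanishes on $[1,\infty)$. Both are positive and nonincreasing on $[0,1)$.

**Assumption 4 (Bandwidths).** We have $h,b\to0$, the bandwidth $b$ is bounded below by some power of $h$, and $h\ge C_0(\log T)^{-1/\gamma}$.

The constant $C_0$ depends only on the covariates and is fixed in Appendix B.3. Up to its value, this restriction on $h$ is also forced by the condition $T^{1/2}h\phi(h)\to\infty$ of Tinio et al. (2025), with $\phi=e^{-\Phi}$.

**Assumption 5 (Regression).** The function $m^\star$ has a Fréchet derivative that is Lipschitz on bounded subsets of $[0,1]\times\mathscr H$. The error has a finite third moment and a density of bounded variation.

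The change in variability is described by either of two conditions. When $\mathscr H$ is a Hilbert space, $\Sigma_v$ denotes the covariance operator of $\mu_v$.

- **(G) Growth.** For some $\kappa>0$, $\dot Q_u\ge\kappa Q_u$ on a subspace of $\mathscr H^*$ of finite codimension.
- **(E) Eigenvalues.** $\mathscr H$ is a Hilbert space. For each $v$, the $j$th eigenvalue of $\Sigma_v$ is $\sim\lambda(v)j^{-1/p}$, where $0<p<1$ and $\lambda$ is positive and $C^1$.

Decreasing variability reduces to (G) by reversing time. Condition (E) needs no monotonicity, and it implies Assumption 2 with $\gamma=2p/(1-p)$. Neither condition requires fixed eigenfunctions.

### 3.2 Drift of the weights

**Theorem 1.** Let Assumptions 1–2 and (G) hold. There are $\eta,c,C>0$ such that, for every $s_0\in(0,1)$, w.h.p. as $h\to0$,
$$c\,r^{-\gamma}\le\frac{V_v(r)-V_w(r)}{v-w}\le C\,r^{-\gamma}$$
for all $r\in[s_0h,h]$ and all $u-\eta\le w<v\le u+\eta$.

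In particular, take any centred Gaussian measure satisfying Assumption 2, and a point drawn from it. Shrinking the measure slightly multiplies the mass of the $r$-ball around that point by at least $\exp(cr^{-\gamma})$, w.h.p.

**Theorem 2.** Let Assumption 1 and (E) hold, and fix $s_0\in(0,1)$. The following limits hold in probability as $h\to0$, uniformly in $r\in[s_0h,h]$.

(i) Uniformly over $v\ne w$ in any interval shrinking to $u$,
$$\frac{V_v(r)-V_w(r)}{(v-w)\Phi(r)}\to\chi:=\frac{p^2(1+p)^{p/(1-p)}}{1-p}\,\frac{\dot\lambda(u)}{\lambda(u)}.$$

(ii) If $\Sigma_v=\sigma^2(v)\Sigma$, then uniformly in $v\in[0,1]$,
$$\frac{V_v(r)}{\Phi(r)}\to\Psi\Big(\frac{\sigma^2(v)}{\sigma^2(u)}\Big),\qquad \Psi(q)=\big(q^p+pq^{p-1}\big)^{1/(1-p)}.$$

The case $v=u$ of (ii) is the one treated by Dereich (2003). The unique minimum of $\Psi$ is at $q=1-p$.

To pass to the estimator, define
$$\mathcal M(z)=\frac{\int\tau e^{z\tau}K_1(\tau)\,d\tau}{\int e^{z\tau}K_1(\tau)\,d\tau}.$$
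This function is odd and increasing, with $\mathcal M(z)\sim z\int\tau^2K_1$ at zero and $\mathcal M(\infty)=1$.

**Theorem 3.** Let Assumptions 1–4 hold.

(i) Under (G), w.h.p.,
$$c\min(b,b^2h^{-\gamma})\le u-\bar u\le C\min(b,b^2h^{-\gamma}).$$
If $bh^{-\gamma}\to\infty$, then $(u-\bar u)/b\to1$ in probability.

(ii) Under (E) with $\dot\lambda(u)\neq0$,
$$u-\bar u=(1+o_{\mathbb P}(1))\,b\,\mathcal M\big(\chi\, b\,\Phi(h)\big).$$
Under (E) with $\dot\lambda(u)=0$, we have $u-\bar u=o_{\mathbb P}(b^2h^{-\gamma})$.

The weights are supported on $|a-t|\le Tb$. Hence $(u-\bar u)/b\to1$ means that, on the scale of the window, all of the weight collects at its left end. This happens even if $K_1$ vanishes there.

### 3.3 Convergence in Wasserstein distance

We next compare $\hat\pi_t$ with the conditional law at the effective time. In a Hilbert space, we say that **(S)** holds if $\nabla_xm^\star(u,x)$ lies in the range of $\Sigma_u$ for $\mu_u$-almost every $x$.

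**Theorem 4.** Let Assumptions 1–5 hold, and put $\mathcal R_T=W_1(\hat\pi_t,\pi^\star(\cdot|\bar u,X))$. Then
$$\Big|\mathcal E_T-|\dot m^\star(u,X)|\,|u-\bar u|\Big|\le\mathcal R_T+O_{\mathbb P}(b^2).$$
Moreover:

(i) in any Banach space, $\mathcal R_T\le h\|\nabla_xm^\star(u,X)\|+O_{\mathbb P}(h^2+b^2)$;

(ii) in a Hilbert space, $\mathcal R_T=o_{\mathbb P}(h)+O_{\mathbb P}(b^2)$, and $\mathcal R_T=O_{\mathbb P}(h^2+b^2)$ under (S).

Substituting Theorem 3 gives the error with a single bandwidth.

**Corollary 1.** Let Assumptions 1–5 hold in a Hilbert space, with $b=h$. Assume (G), or (E) with $\dot\lambda(u)\ne0$.

(i) If $\gamma>1$, then $\mathcal E_T=h\,|\dot m^\star(u,X)|+o_{\mathbb P}(h)$.

(ii) If $\gamma\le1$ and (S) holds, then $\mathcal E_T=\Theta_T\,h^{2-\gamma}|\dot m^\star(u,X)|+O_{\mathbb P}(h^2)$, where $c\le\Theta_T\le C$ w.h.p.

### 3.4 Bandwidth and kernel selection

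Since $|u-\bar u|\le b+1/T$, a narrower time window removes the leading error. By Theorem 4, the choice $b=h^2$ gives $\mathcal E_T=o_{\mathbb P}(h)$ in a Hilbert space, and $O_{\mathbb P}(h^2)$ under (S). It needs no change in $h$.

Compact support of $K_1$ cannot be dropped. Part (i) below applies to $b=h$ whenever $\gamma\ge2$.

**Corollary 2.** Let Assumptions 1–5 hold, with the following changes to $K_1$ and $b$.

(i) Let $K_1$ be the standard Gaussian density. Assume (G) and $\liminf b^2h^{-\gamma}>0$. For some $\delta>0$, the total weight of $\{a:|a/T-u|\le\delta\}$ tends to zero in probability. For $m^\star(v,x)=(v-u)^2$, this gives $\mathcal E_T\ge\delta^2-o_{\mathbb P}(1)$.

(ii) Let $K_1\equiv1$ and $b=1$. Assume (E) with $\Sigma_v=\sigma^2(v)\Sigma$, and suppose that $\sigma^2(v^*)=(1-p)\sigma^2(u)$ has a unique solution $v^*\in[0,1]$. Then $W_1(\hat\pi_t,\pi^\star(\cdot|v^*,X))\to0$ in probability.

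## 4 Worked examples

**Example 1. Time-varying scale.** Let $X_{a,T}=\sigma(a/T)Z_a$, where $\{Z_a\}$ is stationary and polynomially $\beta$-mixing, with a centred Gaussian marginal. Let $\sigma$ be positive and $C^2$, with $\dot\sigma(u)>0$. Then Assumption 1 and (G) hold.

In the supremum norm, $\gamma=1/H$ for fractional Brownian motion of Hurst index $H$, and $\gamma=2$ for the Ornstein–Uhlenbeck process (Li and Shao, 2001). So for both, a single bandwidth sends all the weight to the end of the window. In $L^2[0,1]$, fractional Brownian motion satisfies (E) with $p=1/(2H+1)$ (Bronski, 2003). The variance ratio in Corollary 2(ii) is then $2H/(2H+1)$, which is one half for Brownian motion.

**Example 2. Time-varying volatility profile.** In $L^2[0,1]$, let $X_{a,T}(y)=\int_0^y\sigma(a/T,z)\,dW_a(z)$, with independent Brownian motions $W_a$ and smooth $\sigma>0$. Put $\bar\sigma(v)=\int_0^1\sigma(v,z)dz$. Sturm–Liouville asymptotics give (E) with $p=1/2$ and $\lambda=\bar\sigma^2/\pi^2$, so $\Phi(h)\sim\bar\sigma(u)^2/(8h^2)$. If $\dot{\bar\sigma}(u)\ne0$, then
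$$u-\bar u=(1+o_{\mathbb P}(1))\,b\,\mathcal M\Big(\frac{3\,\bar\sigma(u)\dot{\bar\sigma}(u)\,b}{16h^2}\Big).$$
For the uniform kernel, $\mathcal M(z)=\coth z-1/z$.

Take $h=C_0(\log T)^{-1/2}$, and assume (S) and $\dot m^\star(u,\xi)\neq0$ almost surely. The error has exact order $(\log T)^{-1/2}$ in probability for $b=h$. It is $O_{\mathbb P}((\log T)^{-1})$ for $b=h^2$.

## 5 Conclusion

For infinite-dimensional Gaussian covariates of changing variability, the kernel on the curves also selects times. We determined the direction and size of this selection and its effect on the Wasserstein error. The time bandwidth should be chosen separately from the bandwidth on the curves, and much smaller.

The results are asymptotic, at a fixed interior time, and we have not studied finite samples. Exact constants outside Hilbert spaces and the case of non-Gaussian covariates remain open.

## A Proofs of the main results

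We first state three propositions, proved in Appendix B. Put $f_h(v,s)=h^\gamma V_v(sh)$ for $h,s\in(0,1]$.

**Proposition 1.** Let Assumptions 1–2 hold.

(i) We have $f_h(v,s)\ge cs^{-\gamma}$. The map $v\mapsto\mathbb Ef_h(v,s)$ is bounded by $Cs^{-\gamma}$ and is $Cs^{-\gamma}$-Lipschitz.

(ii) Fix $s_0\in(0,1)$. There are random variables $\Gamma_h$, with $\sup_h\mathbb E\Gamma_h<\infty$, such that on $[0,1]\times[s_0,1]$ the function $f_h$ is $\Gamma_h$-Lipschitz and $f_h(v,s)+\Gamma_hv^2$ is convex in $v$.

(iii) The supremum $e_h$ of $|f_h-\mathbb Ef_h|$ on this rectangle satisfies $\mathbb Ee_h\to0$.

**Proposition 2.** Let Assumptions 1–2 and (G) hold. There are $\eta,c>0$ such that, for all small $r$,
$$\mathbb EV_v(r)-\mathbb EV_w(r)\ge c(v-w)r^{-\gamma},\qquad u-2\eta\le w\le v\le u+2\eta.$$

Next define
$$\Omega(v)=\int K_2\Big(\frac{\|z-\xi\|}h\Big)\mu_v(dz),\qquad d(v)=\frac1{\Omega(v)}\int(z-\xi)K_2\Big(\frac{\|z-\xi\|}h\Big)\mu_v(dz).$$
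Let $\tilde\omega_a$ be the probability weights proportional to $K_1(\tau_a)\Omega(a/T)$. Put $\epsilon_h=\exp(-h^{-\gamma})$.

**Proposition 3.** Let Assumptions 1–4 hold, possibly with $K_1$ and $b$ changed as in Corollary 2. For deterministic $|g_a|\le1$, the quantities
$$1/T,\qquad\max_a\omega_a,\qquad\sum_a(\omega_a-\tilde\omega_a)g_a$$
are $O_{\mathbb P}(\epsilon_h)$. In a Hilbert space, so is $\sum_a\omega_a(X_{a,T}-X)-\sum_a\tilde\omega_ad(a/T)$.

### A.1 Proof of Theorem 1

Choose $\delta=\delta_h\to0$ with $\mathbb Ee_h/\delta\to0$. Write $f=f_h(\cdot,s)$. By the convexity in Proposition 1(ii), at every point of differentiability in $[u-\eta,u+\eta]$,
$$\frac{f(v)-f(v-\delta)}\delta-\Gamma_h\delta\le f'(v)\le\frac{f(v+\delta)-f(v)}\delta+\Gamma_h\delta.$$
Replacing $f$ by its mean changes each quotient by at most $2e_h/\delta$. By Propositions 1(i) and 2, the mean quotients lie in $[cs^{-\gamma},Cs^{-\gamma}]$. The error $2e_h/\delta+\Gamma_h\delta$ is $o_{\mathbb P}(1)$ and does not depend on $(v,s)$. Integration in $v$ gives the result. ∎

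### A.2 Proof of Theorem 2

*Step 1. From Laplace transforms to balls.* Fix $v$ and a point $x$ in the support of $\mu_v$. Put
$$\mathcal L(\vartheta)=-\log\int e^{-\vartheta\|z-x\|^2/2}\mu_v(dz),\qquad \mathcal L^*(y)=\sup_{\vartheta>0}\{\mathcal L(\vartheta)-\vartheta y\},$$
and $U(y)=-\log\mu_v(B(x,\sqrt{2y}))$. By log-concavity of $\mu_v$, the function $U$ is convex and decreasing. For every $\delta>0$,
$$\mathcal L^*(y)\le U(y)\le\mathcal L^*\big(y/(1+\delta)\big)+\log(1+1/\delta).$$
The left inequality is Chernoff's bound. For the right one, let $-\vartheta_0<0$ be a subgradient of $U$ at $y$. Insert the supporting line into $e^{-\mathcal L(\vartheta)}=\vartheta\int_0^\infty e^{-\vartheta z-U(z)}dz$, with $\vartheta=(1+\delta)\vartheta_0$.

Suppose that all limit points of $\mathcal L(\vartheta)/\vartheta^p$ at infinity lie in $[B_-,B_+]\subset(0,\infty)$. Then all limit points of $y^{p/(1-p)}U(y)$ at zero lie between the two numbers
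$$(1-p)p^{p/(1-p)}B_\pm^{1/(1-p)}. \tag{3}$$

*Step 2. The transform.* Put $R=\vartheta(I+\vartheta\Sigma_v)^{-1}$, $\Delta_v=\log\det(I+\vartheta\Sigma_v)$ and $n_v=\operatorname{tr}(R\Sigma_v)$. Gaussian integration gives
$$2\mathcal L(\vartheta)=\Delta_v+\langle x,Rx\rangle.$$
By (E) and comparison of sums with integrals, with $c_p=\pi/\sin(\pi p)$,
$$\Delta_v\sim c_p(\vartheta\lambda(v))^p,\qquad n_v\sim pc_p(\vartheta\lambda(v))^p.$$
Taking $x=0$ and $v=u$ in (3) shows that $r^\gamma\Phi(r)$ has a positive finite limit for $\gamma=2p/(1-p)$.

Now take $x=\xi$. Only its law matters, so we regard it as one fixed random element. By (2), the variance of $\langle\xi,R\xi\rangle$ is at most $2e^{2L}n_v$. Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely along $\vartheta_j=j^{2/p}$,
$$\langle\xi,R\xi\rangle=\operatorname{tr}(R\Sigma_u)+o(\vartheta^p).$$
This extends to all $\vartheta\to\infty$, because $R$ increases with $\vartheta$ while $R/\vartheta$ decreases.

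*Step 3. Part (ii).* Here $\operatorname{tr}(R\Sigma_u)=n_v/q$, with $q=\sigma^2(v)/\sigma^2(u)$. Hence
$$2\mathcal L(\vartheta)\sim c_p(\vartheta\lambda(u))^p(q^p+pq^{p-1}).$$
By (3), the claim holds almost surely for each $v$. The Lipschitz bound in Proposition 1(ii) makes it uniform in $v$, in probability.

*Step 4. Part (i).* Let $\epsilon=e^{L|v-u|}-1\le1/2$, and put $S=R^{1/2}(\Sigma_u-\Sigma_v)R^{1/2}$. By (2), $-\epsilon R\Sigma_v\preceq S\preceq\epsilon R\Sigma_v$. Thus $\|S\|\le\epsilon$ and $\operatorname{tr}S^2\le\epsilon^2n_v$. We have the identity
$$\Delta_v+\operatorname{tr}(R\Sigma_u)=\Delta_u+n_v+\{\operatorname{tr}S-\log\det(I+S)\},$$
and the term in braces lies in $[0,\operatorname{tr}S^2]$. By (3), almost surely, all limit points of $V_v(r)/\Phi(r)$ are within $C(v-u)^2$ of
$$\Psi_0(v)=\big(1+p\{\lambda(v)/\lambda(u)\}^p\big)^{1/(1-p)}. \tag{4}$$
Note that $\dot\Psi_0(u)=\chi$.

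Fix a small $\delta>0$. By Proposition 1(ii), the quotients in (i) lie between those over $[u-\delta,u]$ and $[u,u+\delta]$, up to an error $C\Gamma_h\delta+o_{\mathbb P}(1)$. By (4), the latter two differ from the corresponding quotients of $\Psi_0$ by at most $C\delta+o_{\mathbb P}(1)$. Let $h\to0$ and then $\delta\to0$. ∎

### A.3 Proof of Theorem 3

*Step 1. Small radii.* We have $\Omega(v)=\int_0^1e^{-V_v(sh)}(-K_2'(s))\,ds$. Let $\Omega_0(v)$ be the same integral over $[s_0,1]$. For $s_0<s_1<1$,
$$0\le\frac{\Omega(v)}{\Omega_0(v)}-1\le\frac{K_2(0)}{K_2(s_1)}\exp\{V_v(s_1h)-V_v(s_0h)\}. \tag{5}$$
Take $s_1=1/2$ and $s_0$ small. By Proposition 1(i) and (iii), the right side is at most $e^{-ch^{-\gamma}}$ for all $v\in[0,1]$, w.h.p. Under (E), such a bound holds on the time window for any $s_0<s_1<1$. This follows from (4) at $v=u$ and Proposition 1(ii).

*Step 2. Exponential comparison.* Let $\Lambda_T$ be the probability measure proportional to $\sum_aK_1(\tau_a)\delta_{\tau_a}$. It is symmetric for large $T$ and converges weakly to $K_1(\tau)d\tau$. Define $\mathcal M_T$ as $\mathcal M$, with $\Lambda_T$ in place of that limit.

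Suppose that, for all $s\in[s_0,1]$, the difference quotients of $v\mapsto bV_v(sh)$ on the window lie in $[z_-,z_+]$. Then $\Omega_0(t/T+b\tau)e^{z\tau}$ is nonincreasing in $\tau$ for $z=z_-$, and nondecreasing for $z=z_+$. Reweighting a law by a nonincreasing function lowers its mean, and a nondecreasing function raises it. Together with (5) and Proposition 3, this gives
$$\mathcal M_T(z_-)\le\frac{u-\bar u}b+O_{\mathbb P}(e^{-ch^{-\gamma}})\le\mathcal M_T(z_+). \tag{6}$$
The remainder is smaller than every power of $h$.

*Step 3. Conclusion.* For every nonzero sequence $z_T$, we have $\mathcal M_T(z_T)/\mathcal M(z_T)\to1$. To check this, pass to a subsequence on which $z_T$ converges in $[-\infty,\infty]$. If the limit is zero, symmetry makes both terms $\sim z_T\int\tau^2K_1$. If it is finite and nonzero, use weak convergence. If it is $\pm\infty$, both terms tend to $\pm1$.

For (i), Theorem 1 allows $z_-=cbh^{-\gamma}$ and $z_+=Cbh^{-\gamma}$ in (6). The claims follow from $\mathcal M(z)\asymp\min(z,1)$ for $z>0$ and $\mathcal M(\infty)=1$.

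For (ii), fix $\epsilon>0$ and take $s_0$ close to one. Theorem 2 allows $z_\pm=(\chi\pm\epsilon)b\Phi(h)$. If $\chi\ne0$, use that $\mathcal M((1+\delta)z)/\mathcal M(z)\to1$ as $\delta\to0$, uniformly in $z\neq0$. If $\chi=0$, use $|\mathcal M(z)|\le C|z|$. In both cases, let $\epsilon\to0$. ∎

### A.4 Proof of Theorem 4

The laws $\pi^\star(\cdot|\bar u,X)$ and $\pi^\star(\cdot|t/T,X)$ are translates. The first assertion therefore follows from the triangle inequality and Taylor's formula.

*Step 1. Reduction to the mean.* Let $F$ be the distribution function of $\varepsilon$. Put $m_a=m^\star(a/T,X_{a,T})$ and $\bar m=\sum_a\omega_am_a$. Over the indices with $\omega_a>0$, we have $\max|m_a-\bar m|=O_{\mathbb P}(h+b)$. When this maximum is at most one, conditioning on the covariates gives
$$\mathbb E\Big[\int\Big|\sum_a\omega_a\{\mathbf 1_{Y_{a,T}\le y}-F(y-m_a)\}\Big|dy\ \Big|\ (X_{a,T})_a\Big]\le(\max_a\omega_a)^{1/2}\int\sup_{|z-y|\le1}\sqrt{F(z)(1-F(z))}\,dy. \tag{7}$$
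The last integral is finite by the moment assumption.

Bounded variation of $F'$ gives $\|F(\cdot-z)-F+zF'\|_{L^1}\le Cz^2$. Apply this with $z=m_a-\bar m$ and average, so that the linear terms cancel. With (7) and Proposition 3, we obtain
$$W_1\big(\hat\pi_t,\operatorname{Law}(\bar m+\varepsilon)\big)=O_{\mathbb P}(h^2+b^2).$$
Put $e=\nabla_xm^\star(u,\xi)$. Taylor's formula at $(\bar u,X)$ now yields
$$\mathcal R_T=\Big|\Big\langle e,\sum_a\omega_a(X_{a,T}-X)\Big\rangle\Big|+O_{\mathbb P}(h^2+b^2).$$
This proves (i).

*Step 2. Hilbert spaces.* By Proposition 3, we may replace the sum by $\bar d=\sum_a\tilde\omega_ad(a/T)$. Put $J(r)=\int_r^\infty sK_2(s)ds$, so that $0\le J\le K_2$. The gradient of $z\mapsto h^2J(\|z-\xi\|/h)$ is $-(z-\xi)K_2(\|z-\xi\|/h)$. For every $g\in\mathscr H$, Gaussian integration by parts gives
$$|\langle\Sigma_vg,d(v)\rangle|=\frac{h^2}{\Omega(v)}\Big|\int\langle g,z\rangle J\Big(\frac{\|z-\xi\|}h\Big)\mu_v(dz)\Big|\le h^2\|g\|(\|\xi\|+h).$$
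Also $\|d(v)\|\le h$, and $\|\Sigma_v-\Sigma_u\|\le Cb$ on the window.

By (2), all the $\mu_v$ have the same support, namely the closure of the range of $\Sigma_u$. This subspace contains $\bar d$. If $e_0$ is the projection of $e$ onto it, then
$$|\langle e,\bar d\rangle|\le h\inf_g\Big\{\|e_0-\Sigma_ug\|+C\|g\|\big(h(1+\|\xi\|)+b\big)\Big\}.$$
The infimum tends to zero for every value of $\xi$, and the law of $\xi$ is fixed. It is therefore $o_{\mathbb P}(1)$. Under (S) it is $O_{\mathbb P}(h+b)$. ∎

### A.5 Proof of Corollary 2

(i) Take $\delta<\eta/3$, $|a/T-u|\le\delta$ and $a'/T\in[u-3\delta,u-2\delta]$. By (5) and Theorem 1, w.h.p., for all such pairs,
$$\tilde\omega_{a'}/\tilde\omega_a\ge\tfrac12\exp\big(c\delta h^{-\gamma}-8\delta^2b^{-2}\big).$$
For small fixed $\delta$, this tends to infinity. The two index sets have comparable sizes, so Proposition 3 gives the first claim. For the second, compare the means of the two laws, noting that $\sum_a\omega_a\varepsilon_{a,T}=o_{\mathbb P}(1)$ because $\max_a\omega_a\to0$ in probability.

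(ii) For $s<1$, we have $K_2(s)e^{-V_v(sh)}\le\Omega(v)\le K_2(0)e^{-V_v(h)}$. By Theorem 2(ii), $-\log\Omega(v)/\Phi(h)$ converges uniformly, in probability, to a continuous function with unique minimiser $v^*$. Hence $\sum_a\tilde\omega_a|a/T-v^*|=o_{\mathbb P}(1)$, and Proposition 3 gives the same for $\omega_a$. Therefore $\sum_a\omega_a|m_a-m^\star(v^*,X)|=o_{\mathbb P}(1)$. Conclude by (7), with every $m_a$ replaced by $m^\star(v^*,X)$. ∎

## B Proofs of Propositions 1, 2 and 3

We use Anderson's inequality and the Gaussian Poincaré and concentration inequalities (Bogachev, 1998). We also use two facts from Brascamp and Lieb (1976). Marginals of log-concave functions are log-concave. A density $e^{-U}$ with $\nabla^2U\succeq I$ satisfies $\operatorname{Var}g\le\mathbb E|\nabla g|^2$.

Let $Z$ be standard Gaussian in $\mathbb R^n$, and let $\mathcal K$ be a bounded symmetric convex polytope with nonempty interior. Put
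$$V(x,r)=-\log\mathbb P(Z\in x+r\mathcal K),\qquad D=-r\,\partial_rV.$$
Let $\nu$ be the law of $Z$ given $Z\in x+r\mathcal K$. Write $\theta$ for its mean and $I-A$ for its covariance.

**Lemma 1.**

(i) $V$ is convex in $(x,r)$, $\nabla_xV=\theta$ is odd in $x$, and $\nabla_x^2V=A$, with $0\preceq A\prec I$.

(ii) $|\theta|^2-\operatorname{tr}A-\log\det(I-A)\le2V$. In particular, $|\theta|^2\le2V$.

(iii) $D=\operatorname{tr}A+\langle x,\theta\rangle-|\theta|^2$, and $\operatorname{tr}A\le D\le2V(x,r/2)$.

(iv) For symmetric $M$, $\operatorname{Var}_\nu\langle Z,MZ\rangle\le2\operatorname{tr}M^2+4|M\theta|^2$.

*Proof.* (i) The set $\{(x,r,z):z-x\in r\mathcal K\}$ is convex, so $V$ is convex. It is even in $x$. For the derivatives, differentiate $\int_{r\mathcal K}e^{-|x+w|^2/2}dw$.

(ii) $V$ is the relative entropy of $\nu$ with respect to the law of $Z$. Among laws with given mean and covariance, the Gaussian has the smallest relative entropy. That value is half the left side. The second claim follows from $-\log(1-\alpha)\ge\alpha$.

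(iii) Differentiating $r^n\int_{\mathcal K}e^{-|x+rw|^2/2}dw$ gives $D=n-\mathbb E_\nu\langle Z-x,Z\rangle$, which is the identity. By (i), $\theta=\bar Ax$, where $\bar A=\int_0^1A(sx)ds$ lies between $0$ and $I$. Hence $|\theta|^2\le\langle x,\theta\rangle$. Finally, convexity gives $V(x,r/2)\ge V(x,r)+D/2$.

(iv) We follow the $L^2$ argument of Cordero-Erausquin, Fradelizi and Maurey (2004). First let $\nu$ have a smooth density $e^{-U}$ with $\nabla^2U\succeq I$, and put $\mathcal G=\Delta-\nabla U\cdot\nabla$. As shown there, $\{\mathcal Gg:g\in C_c^\infty\}$ is dense among the centred functions of $L^2(\nu)$. Hence
$$\operatorname{Var}_\nu f=\sup_g\big\{2\mathbb E_\nu\langle\nabla f,\nabla g\rangle-\mathbb E_\nu(\mathcal Gg)^2\big\}.$$
Put $w=\mathbb E_\nu\nabla g$. Bochner's identity and the Poincaré inequality give
$$\mathbb E_\nu(\mathcal Gg)^2\ge\mathbb E_\nu\|\nabla^2g\|_{\rm HS}^2+\mathbb E_\nu|\nabla g|^2\ge2\mathbb E_\nu|\nabla g-w|^2+|w|^2.$$
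Completing the squares,
$$\operatorname{Var}_\nu f\le\tfrac12\mathbb E_\nu|\nabla f-\mathbb E_\nu\nabla f|^2+|\mathbb E_\nu\nabla f|^2.$$
Apply this to $f(z)=\langle z,Mz\rangle$ and to densities proportional to $\exp(-|z|^2/2-jP(z))$, where $P\ge0$ is smooth, convex and vanishes exactly on $x+r\mathcal K$. As $j\to\infty$, the moments converge. The right side tends to $2\operatorname{tr}(M^2(I-A))+4|M\theta|^2$, and $A\succeq0$. ∎

### B.1 Proof of Proposition 1

*Step 1. Reduction to finite dimension.* Choose $\ell_i\in\mathscr H^*$ with $\|z\|=\sup_i|\ell_i(z)|$. Define $V^n_v(r)$ as $V_v(r)$, using the seminorm $\max_{i\le n}|\ell_i|$. Then $V_v^n(r)\uparrow V_v(r)$.

By (2), the images of the $\mu_v$ under $(\ell_1,\dots,\ell_n)$ are nondegenerate on one common subspace. Given $v$, choose coordinates on it in which the image of $\mu_v$ is standard. In these coordinates:

- $V_v^n(r)=V(\xi,r)$, with $V$ as in Lemma 1 and $\xi$ identified with its image;
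- the covariance $R$ of $\xi$ satisfies $R\preceq\varrho I$, where $\varrho=e^{L|v-u|}$;
- the first two time derivatives $M$ and $M_2$ of the covariance matrix at $v$ have norm at most $L$.

No constant below depends on $n$, on $v$, or on $r\le1$.

*Step 2. Size and variance.* Bounds of this kind, for $v=u$, are due to Dereich (2003) and Dereich and Lifshits (2005). Anderson's inequality and (2) give
$$V_v(r)\ge\Phi(e^{L/2}r)\ge cr^{-\gamma},\qquad V(0,r)\le\Phi(e^{-L/2}r)\le Cr^{-\gamma}.$$
The same argument bounds $V_v^n(r)$ from below by the finite-dimensional version of $\Phi(e^{L/2}r)$. So, after halving $c$, we also have $V_v^n(r)\ge cr^{-\gamma}$ for all $v$, once $n\ge n(r)$.

By Lemma 1(ii), $\sqrt{2V(\cdot,r)}$ is 1-Lipschitz. It is at most $\sqrt{2V(0,r/2)}$ on $\frac r2\mathcal K$, a set that contains $\xi$ with probability at least $e^{-\Phi(r/2)}$. Gaussian concentration therefore gives
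$$\mathbb E\sqrt{2V(\xi,r)}\le\sqrt{2V(0,r/2)}+\sqrt{2\varrho\,\Phi(r/2)}.$$
Applying the Poincaré inequality to $\sqrt{2V}$ and then to $V$, we get
$$\mathbb EV_v^n(r)\le Cr^{-\gamma},\qquad\operatorname{Var}V^n_v(r)\le\varrho\,\mathbb E|\theta|^2\le Cr^{-\gamma}. \tag{8}$$

*Step 3. Derivatives in time.* The first two time derivatives of the Gaussian log-density are
$$\tfrac12\{\langle z,Mz\rangle-\operatorname{tr}M\},\qquad\tfrac12\{\langle z,(M_2-2M^2)z\rangle-\operatorname{tr}(M_2-M^2)\}.$$
Since $\mathbb E_\nu ZZ^\top=I-A+\theta\theta^\top$, we obtain
$$\partial_vV_v^n(r)=\tfrac12\operatorname{tr}\big[M(A-\theta\theta^\top)\big], \tag{9}$$
$$-\partial_v^2V^n_v(r)=\tfrac12\operatorname{tr}\big[(M_2-2M^2)(\theta\theta^\top-A)\big]-\tfrac12\operatorname{tr}M^2+\tfrac14\operatorname{Var}_\nu\langle Z,MZ\rangle.$$
By Lemma 1(iv), the last two terms add up to at most $|M\theta|^2$, so the dimension cancels. By Lemma 1(ii) and (iii), both $|\theta|^2$ and $\operatorname{tr}A$ are at most $2V_v(r/2)$. Consequently,
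$$\max\big\{|\partial_vV^n_v(r)|,\ -\partial_v^2V_v^n(r),\ r|\partial_rV^n_v(r)|\big\}\le CV_v(r/2). \tag{10}$$

*Step 4. Conclusion.* The bounds (8) pass to $V_v(r)$ by monotone convergence and Fatou's lemma. The integrated forms of (10) pass to the limit too. This proves (i), and also
$$\mathbb E\sup_vV_v(r)\le\mathbb EV_u(r)+C\int_0^1\mathbb EV_v(r/2)\,dv\le Cr^{-\gamma}.$$
Thus (ii) holds with $\Gamma_h=Cs_0^{-1}h^\gamma\sup_vV_v(s_0h/2)$. For (iii), a grid of mesh $\delta$ and the variance bound give $\mathbb Ee_h\le C(s_0)(\delta+\delta^{-2}h^{\gamma/2})$. Let $h\to0$ and then $\delta\to0$. ∎

### B.2 Proof of Proposition 2

Keep the coordinates above, and take $n\ge n(r)$. Evaluate $A$, $\theta$ and $D$ at $(\xi,r)$. Put $N=\mathbb E\operatorname{tr}A$ and $G=\mathbb EV(\xi,r)$.

*Step 1. The order of $N$.* For $\Lambda>1$, convexity in $r$ gives $(\Lambda-1)D\ge V(\xi,r)-V(\xi,\Lambda r)$. For $r\le1/\Lambda$, the mean of the right side is at least $cr^{-\gamma}-C(\Lambda r)^{-\gamma}$. Fixing $\Lambda$ large, we get $\mathbb ED\ge cr^{-\gamma}$.

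Gaussian integration by parts gives $\mathbb E\langle\xi,\theta\rangle=\mathbb E\operatorname{tr}(RA)\le\varrho N$. By Lemma 1(iii), $\mathbb ED\le(1+\varrho)N$. With (8), this shows
$$N\ge cr^{-\gamma},\qquad G\le CN. \tag{11}$$

*Step 2. The sign.* For each vector $w$, the variable $\langle w,\theta\rangle$ is odd in $\xi$ and has gradient $Aw$. The Poincaré inequality gives $\mathbb E\theta\theta^\top\preceq\varrho\,\mathbb EA^2$. Hence the matrix $S=\varrho\,\mathbb EA-\mathbb E\theta\theta^\top$ satisfies
$$0\preceq\mathbb E[A(I-A)]\preceq S\preceq\varrho I.$$

*Step 3. The size.* We must show that $A$ is not close to a projection, and the entropy bound does this. Let $\alpha_j\in[0,1)$ be its eigenvalues. Apply Jensen's inequality for the probability measure that gives weight $\alpha_j\,d\mathbb P/N$ to the pair $(j,\xi)$:
$$\frac{\operatorname{tr}S}N\ge\frac1N\mathbb E\sum_j\alpha_j(1-\alpha_j)\ge\exp\Big(\frac1N\mathbb E\sum_j\alpha_j\log(1-\alpha_j)\Big)\ge\exp\Big(\frac{\mathbb E\log\det(I-A)}N\Big).$$
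By Lemma 1(ii), the last term is at least $e^{-1-2G/N}$. By (11), $\operatorname{tr}S\ge c_1N$, with $c_1>0$ independent of $n$, $r$ and $v$.

*Step 4. Conclusion.* Let $k$ be the codimension in (G). By (2) and the bound on $\ddot Q$, we have $\dot Q_v\ge\frac\kappa2Q_v$ on the same subspace when $|v-u|\le2\eta$ and $\eta$ is small. So at most $k$ eigenvalues of $M$ are below $\kappa/2$, and none is below $-L$. By (9),
$$2\,\mathbb E\,\partial_vV^n_v(r)=\operatorname{tr}(MS)-(\varrho-1)\operatorname{tr}(M\,\mathbb EA)\ge\frac\kappa2c_1N-\Big(L+\frac\kappa2\Big)k\varrho-(\varrho-1)LN.$$
Reduce $\eta$ so that $(\varrho-1)L\le\kappa c_1/4$. By (11), the right side is then at least $cr^{-\gamma}$ for small $r$. Integrate in $v$ and let $n\to\infty$. ∎

### B.3 Proof of Proposition 3

Let $k(z)$ be $K_2(\|z\|/h)$ or, in a Hilbert space, $zK_2(\|z\|/h)$. This function is bounded and $C/h$-Lipschitz. Put $k_a(x,z)=k(z-x)-\mathbb Ek(X_{a,T}-x)$ and $j=\lceil\sqrt T\rceil$.

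If $t,a,a'$ are pairwise at least $j$ apart, the law of $(X,X_{a,T},X_{a',T})$ is within $2\beta(j)$ of the product law in total variation. Under the product law, $\langle k_a(X,X_{a,T}),k_{a'}(X,X_{a',T})\rangle$ has mean zero. There are at most $CTj$ other pairs $(a,a')$. Thus, for uniformly bounded deterministic $c_a$,
$$\mathbb E\Big\|\frac1T\sum_ac_ak_a(X,X_{a,T})\Big\|^2\le C\big(j/T+\beta(j)\big).$$

Definition 1 gives $\mathbb E\min(1,\|X_{a,T}-X_a(a/T)\|)\le CT^{-\min(\rho,1)}$ and $\|X-\xi\|=O_{\mathbb P}(1/T)$. With $\delta=\min(1/4,\zeta/4,\rho)$, it follows that
$$\frac1T\sum_ac_a\Big\{k(X_{a,T}-X)-\int k(z-\xi)\,\mu_{a/T}(dz)\Big\}=O_{\mathbb P}(T^{-\delta}/h). \tag{12}$$

By Proposition 1, there is $C_*$, depending only on the covariates, such that $\sup_vV_v(h/2)\le C_*h^{-\gamma}$ w.h.p. On this event,
$$\frac1T\sum_aK_1(\tau_a)\Omega(a/T)\ge cb\,e^{-C_*h^{-\gamma}}. \tag{13}$$
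Fix $C_0$ by $\delta C_0^\gamma=C_*+2$. Assumption 4 then gives $T^{-1}\le T^{-\delta}\le e^{-(C_*+2)h^{-\gamma}}$. Since $b$ is at least a power of $h$, the error in (12) divided by the bound in (13) is $O_{\mathbb P}(\epsilon_h)$.

Apply (12) to the numerators and to the denominator of the weighted sums in the proposition. This gives both comparisons. It also shows that the denominator of $\omega_a$ is at least $cTb\,e^{-C_*h^{-\gamma}}$ w.h.p., which gives the bound on $\max_a\omega_a$. ∎
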